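# On the Complexity of Regular Convex-Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $\beta$, Nemirovski's path-following method finds an $\epsilon$-saddle point of a $\beta$-regular convex-concave function with values in $[0,1]$ in $O(\sqrt\vartheta\ln(\vartheta/\epsilon))$ Newton steps, $\vartheta$ being the barrier parameter of the bounded domain. We prove that for $\beta\ge10$ and $\epsilon\le1/\vartheta$ this order is optimal in the worst case, even among randomized methods which know the domain completely and learn the function from a local oracle. The hard domain is a product of two standard simplices when $\epsilon\ge e^{-\sqrt\vartheta}$, and an explicit conic quadratic set in general. We also prove that a threshold on $\beta$ is necessary: for $0<\beta\le1/2$ and $\epsilon=1/\vartheta$, the worst-case number of oracle calls is $\vartheta^{\Theta(\beta)}$, up to a logarithmic factor.

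## 1 Introduction

**Path-following for saddle point problems: what is known.** Let $X,Y$ be bounded open convex sets equipped with $\vartheta$-self-concordant barriers, and let $f:X\times Y\to[0,1]$ be convex-concave. We look for an *$\epsilon$-saddle point*, that is, a pair $z=(x,y)$ with
$$\mu(f,z)\equiv\sup_{y'\in Y}f(x,y')-\inf_{x'\in X}f(x',y)\le\epsilon .$$

Nemirovski [12] extended the interior point theory of [14] to this problem. He singled out the *$\beta$-regular* functions, which are defined by an affine-invariant differential inequality that involves no barrier. Quadratic convex-concave functions are 0-regular, and the function arising in the largest inscribed ellipsoid problem is 84-regular. His method solves a $\beta$-regular problem in
$$O(1)(1+\beta)\sqrt\vartheta\,\ln\frac{(2+\beta)\vartheta}{\epsilon}\tag{1}$$
Newton steps; throughout, $O(1)$'s are positive absolute constants. The theory has recently yielded a bound of the same order for a smoothing Newton method [4].

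The existing lower bounds related to (1) are of two kinds.

(a) Some concern particular interior point algorithms, or algorithms which take short steps or stay near a central path [1, 5, 10, 15]. The objectives there are linear, so one oracle call reveals them.

(b) Others concern all algorithms, but for functions whose smoothness is measured in a fixed norm [2, 6, 9]. Regularity restricts the hiding of information in a different way. If the second derivative of a regular convex function along a chord vanishes at one point, it vanishes on the whole chord. In particular, the usual locally smoothed maxima of affine functions are not regular.

We know of no earlier lower bound for regular functions that is valid for all methods.

**Our goal** is to find out how far (1) can be improved by a method which knows $X$ and $Y$, may compute anything it likes, and pays only for local information on $f$. The answer depends on $\beta$.

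**A.** For fixed $\beta\ge10$, the order of (1) cannot be improved when $\epsilon\le1/\vartheta$. On the product of two $m$-dimensional simplices, where $\vartheta=m+1$, every randomized method needs $\Omega(\min\{\sqrt m\ln(1/\epsilon),m\})$ calls, for large $m$ and $\epsilon\le1/64$. On a conic quadratic domain with the same $\vartheta$ and of dimension $O(m+\sqrt m\ln(1/\epsilon))$, the bound is $\Omega(\sqrt m\ln(1/\epsilon))$. Making $q$ calls in parallel lowers these bounds by a factor of at most $O(\ln 2q)$.

**B.** For small $\beta$, the square root can be beaten. If $\beta\le1$, then $O(1)\vartheta^{O(1)\beta}\ln(2\vartheta/\epsilon)$ evaluations of $f,f',f''$ suffice on every bounded domain. Conversely, on the simplices $\lfloor m^{\beta/6}/20\rfloor$ calls are needed when $\beta\le1/2$ and $\epsilon\le1/m$.

These are statements about oracle calls. Statement A is not a lower bound for explicitly given problems such as linear programs, and B does not claim a saving in arithmetic.

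**The paper is organized as follows.** Section 2 fixes the model and collects what we use from [12]. Section 3 builds the hard functions. They are minimum values of tridiagonal quadratic forms, of the kind familiar from first-order lower bounds [13], whose coefficients are controlled by the two players. Each link of the form acts as a balanced bridge in an electrical circuit: it transmits nothing until a player puts enough mass on a hidden coordinate. Section 4 proves A by a progress argument in the style of [6, 11], and Section 5 proves B. The technical proofs are in the Appendices.

## 2 Regular functions and their complexity

### 2.1 Preliminaries: regularity and path-following

A *positive form* on a bounded open convex set $Z$ is an affine function which is positive on $Z$. For $z\in Z$, let
$$\pi^Z_z(h)=\inf\{t>0\mid z\pm h/t\in Z\}=\sup_a|Da[h]|/a(z),$$
the supremum being over positive forms. If $Z=X\times Y$, $z=(x,y)$ and $h=(u,v)$, then $\pi_z^Z(h)=\max\{\pi^X_x(u),\pi^Y_y(v)\}$. For a convex-concave $f$, let $\mathrm S_f(z)=\mathrm{Diag}(f''_{xx}(z),-f''_{yy}(z))$.

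**Definition 2.1** ([12], Definition 6.1) *A $\mathrm C^3$ convex-concave function $f$ on $Z=X\times Y$ is $\beta$-regular if, for all $z\in Z$ and all $h$,*
$$|D^3f(z)[h,h,h]|\le\beta\,\big(h^T\mathrm S_f(z)h\big)\,\pi^Z_z(h).$$
*We write $\mathcal F_\beta(Z)$ for the set of $\beta$-regular functions with values in $[0,1]$.*

Let $f$ be $\beta$-regular, let $F,G$ be $\vartheta$-self-concordant barriers for $\operatorname{cl}X$, $\operatorname{cl}Y$, and put
$$f_t=\gamma\,[tf+F(x)-G(y)],\qquad\gamma=(\beta+2)^2/4 .$$
We call a pair $(t,z)$ *centered* if $[f_t'(z)]^T[\mathrm S_{f_t}(z)]^{-1}f_t'(z)\le0.01$.

**Proposition 2.1** ([12])

(i) *Each $f_t$, $t>0$, has a unique saddle point $z(t)=(x(t),y(t))$.*

(ii) *If $(t,z)$ is centered and $t^+>t$, then*
$$\mu(f,z)\le4\vartheta/t,\qquad \mu(f_{t^+},z)\le3\gamma\vartheta\,t^+/t,\qquad\pi^Z_{z(t)}(z-z(t))\le0.2 .$$

(iii) *In $O(1)$ Newton steps one can pass from a centered pair $(t,z)$ to a centered pair with parameter $(1+(\gamma\vartheta)^{-1/2})t$.*

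(iv) *There is an absolute constant $c_0>0$ such that, if $f_t(x,y(t))-f_t(x(t),y)\le c_0$, then the Newton iterate $z^+$ of $z=(x,y)$ for $f_t$ gives a centered pair $(t,z^+)$.*

In the numbering of [12], (i) is Lemma 6.1, (ii) follows from Proposition 6.3, (21.b) and (23), and (iii) is Theorem 6.1. For (iv), inequalities (4) and (9.b) there show that, for small $c_0$, the $\mathrm S_{f_t}(z)$-norm $r$ of $z-z(t)$ is at most $0.1$. Then (9.d) and Lemma 8.2 bound the Newton decrement by $r+r^2/(1-r)$, and (22) applies.

If $0\le f\le1$ and $z^0$ minimizes $F+G$, then $(0.05\gamma^{-1/2},z^0)$ is centered. Indeed, the unit Dikin ellipsoids lie in the domains, so each partial gradient of $f$ has dual local norm at most 1. Together with (ii) and (iii), this gives (1).

### 2.2 The complexity model

A method knows $Z$, $\beta$, $\epsilon$ and the barriers. It works in rounds. In each round it chooses at most $q$ points of $Z$ and receives the germ of $f$ at each of them, hence all derivatives there. It may be randomized, and its other computations are free.

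The method *solves* $\mathcal F_\beta(Z)$ if, for every $f$ in this class, it outputs an $\epsilon$-saddle point with probability at least $1/2$. We write $N_\beta(Z,\epsilon)$ for the least worst-case number of rounds of such a method when $q=1$. Our upper bounds are attained by deterministic methods which use only $f,f',f''$.

## 3 Chains

### 3.1 The construction

Fix a nonincreasing $\mathrm C^\infty$ function $\chi$ on $[0,\infty)$ which equals 1 on $[0,1]$, equals $1/2$ on $[5,\infty)$, and satisfies $|r\chi'(r)|\le\chi(r)/2$. It exists because $\ln2<\frac12\ln5$. Define $g_0,g_1$ by
$$g_0(r)=\frac r{1+r};\qquad g_1(0)=0,\quad g_1'(0)=1,\quad g_1''=\chi g_0'' .$$
Both functions are concave, $g_1\ge g_0$, and $g_1=g_0$ on $[0,1]$. The first is bounded, while the second grows linearly:
$$1\ge g_1'\ge\int_0^\infty(1-\chi)|g_0''|\ge\tfrac12g_0'(5)=\tfrac1{72}.$$

Given $M\ge144$, put
$$\lambda=\frac{g_1(M)}{g_0(M)},\quad\rho=\frac{\lambda-1}{\lambda+1},\quad\kappa_j=\frac{Mg_j'(M)}{g_j(M)},\quad\kappa=\frac{\kappa_0+\kappa_1}2,\quad\tau=\frac{\rho^2}{\rho^2+(1-\rho^2)\kappa}.$$
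We have $2\le M/72\le\lambda\le M+1$ and $1/144\le\kappa\le1$. Therefore
$$1-\tau\ge(1-\rho^2)\kappa\ge\frac\kappa\lambda\ge\frac1{150M},\qquad\ln\frac1{\rho^2}\le\frac4{\lambda-1}\le\frac{576}M.\tag{2}$$

**Definition 3.1** *A chain of length $K$ on $X$ is a collection of positive forms $a_k,b_k$, $0\le k\le K$, such that*

**C.1.** *$b_k=(1-\tau)a_k+\tau b_{k+1}$ for $k<K$;*

**C.2.** *all these forms equal 1 at some point $\bar x\in\operatorname{cl}X$;*

**C.3.** *$b_0\le1$ on $X$.*

Given a chain, put, for $k<K$,
$$P_k=b_k\,g_0(Ma_k/b_k),\quad Q_k=b_k\,g_1(Ma_k/b_k),\quad A_k(x,y)=\frac{Q_k(y)}{P_k(x)},\quad B_k(x,y)=\frac{P_k(y)}{Q_k(x)} .$$
Let $R_K(x,y)=\sqrt{a_K(y)/a_K(x)}$ and, going backwards,
$$R_k=\min_{w\in\mathbf R}\Big\{\tfrac12A_k(1-w)^2+\tfrac12B_k(1+w)^2+R_{k+1}w^2\Big\}=\frac{2A_kB_k+(A_k+B_k)R_{k+1}}{A_k+B_k+2R_{k+1}}.\tag{3}$$
The *function of the chain* is
$$f=\frac{R_0}{1+R_0}:X\times X\to(0,1).$$

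We say that link $k<K$ is *balanced* at $(x,y)$ if $Ma_k<b_k$ both at $x$ and at $y$.

**Proposition 3.1** *Let $f$ be the function of a chain.*

(i) *$f$ is $\mathrm C^\infty$, convex-concave and 10-regular, whatever $K$ and $M$ are.*

(ii) *If link $k$ is balanced at $z$, then the germ of $f$ at $z$ is determined by the forms $a_j,b_j$ with $j\le k$.*

(iii) *For all $x,y\in X$,*
$$\mu(f,(x,y))\ge\tfrac14\rho^{2K}\Big(b_K(y)-\sqrt{a_K(y)}\Big).$$

Both players contribute to (iii). At $(\bar x,\bar x)$, each of them supplies a factor $\lambda$ to the ratio $A_k/B_k=\lambda^2$. The influence of the end of the chain therefore decays over about $M$ links, rather than $\sqrt M$.

### 3.2 Hiding a chain in a known domain

We use two domains:
$$\Delta_m=\Big\{\zeta\in\mathbf R^m\ \Big|\ \zeta_i>0,\ \sum_i\zeta_i<1\Big\},$$
$$\Pi_{m,d}=\Big\{(\zeta_i,\xi_i)_{i=1}^m\in(\mathbf R\times\mathbf R^d)^m\ \Big|\ \zeta_i>\|\xi_i\|_2^2,\ \sum_i\zeta_i<1\Big\}.$$
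For both, the standard logarithmic barrier has parameter $\vartheta=m+1$.

Call a sequence $i_0,\dots,i_K\in\{1,\dots,m\}$ *admissible* if any two equal terms are more than $m/2$ positions apart. Every admissible initial segment has at least $m/2$ admissible continuations by one term.

**Proposition 3.2** *Let $M=\sqrt m/50\ge144$. Suppose that either $X=\Delta_m$ and $K\le m/2$, or $X=\Pi_{m,d}$ and $d\ge2+2K/m$. Then one can associate with every admissible sequence a chain of length $K$ on $X$ so that:*

(i) *$b_k$ depends only on $i_0,\dots,i_{k-1}$, and $a_k$ only on $i_0,\dots,i_k$;*

(ii) *for fixed $k<K$, $i_0,\dots,i_{k-1}$ and $x\in X$, at most $m/8$ values of $i_k$ give $Ma_k(x)\ge b_k(x)$;*

(iii) *for fixed $i_0,\dots,i_{K-1}$ and $y\in X$, at most one value of $i_K$ gives $b_K(y)-\sqrt{a_K(y)}<1/8$.*

## 4 The lower complexity bound

Our main result is as follows.

**Theorem 4.1** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0<\epsilon\le1/64$. Every method which solves $\mathcal F_{10}(X\times X)$ with at most $q$ calls per round needs*

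(i) *at least $c\min\{\sqrt m\ln(1/\epsilon),\,m\}/\ln(2q)$ rounds, if $X=\Delta_m$;*

(ii) *at least $c\sqrt m\ln(1/\epsilon)/\ln(2q)$ rounds, if $X=\Pi_{m,d}$ with $d\ge2+m^{-1/2}\ln(1/\epsilon)$.*

**Proof.** Let $M=\sqrt m/50\ge144$ and $K=\lfloor M\ln(1/\epsilon)/4000\rfloor$. In case (i), replace $K$ by $\min\{K,\lfloor m/2\rfloor\}$. Proposition 3.2 applies, and (2) gives
$$\rho^{2K}>\epsilon^{1/6}\ge32\epsilon.\tag{4}$$
Choose $i_0,i_1,\dots,i_K$ successively, each uniformly among the admissible continuations, and let $f$ be the function of the resulting chain. By Proposition 3.1.(i), $f\in\mathcal F_{10}(X\times X)$. It suffices to bound the probability that a deterministic $N$-round method succeeds on this random $f$.

We give the method extra information: after round $n$ it is told $i_0,\dots,i_{D_n-1}$. Here $D_0=0$, and $D_{n+1}$ is defined as follows. For each point queried in round $n+1$, take the first $k\in[D_n,K-1]$ such that link $k$ is balanced at this point, or $k=K$ if there is none. Let $D_{n+1}$ be one plus the largest of these $k$.

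By Propositions 3.1.(ii) and 3.2.(i), the disclosed indices determine all answers of the oracle. Moreover, the event $\{D_n=D\}$ is determined by $i_0,\dots,i_{D-1}$. So, conditionally on what has been disclosed, the remaining indices still follow the rule by which they were drawn.

Fix a point $(x,y)$. By Proposition 3.2.(ii), conditionally on $i_0,\dots,i_{k-1}$, link $k$ is unbalanced at this point with probability at most $(m/4)/(m/2)=1/2$. Hence
$$\mathrm{Prob}\{D_{n+1}-D_n>j\}\le q2^{-j},\qquad\mathbf E D_N\le N(3+\log_2q).$$

If $D_N\le K$, the output is determined by $i_0,\dots,i_{K-1}$. By (4) and Propositions 3.1.(iii) and 3.2.(iii), it is an $\epsilon$-saddle point for at most one value of $i_K$. The probability of success is therefore at most
$$\frac{N(3+\log_2q)}{K+1}+\frac2m .$$
For this to reach $1/2$ we need $N\ge(K+1)/(12+4\log_2q)$. ∎

Combining the theorem with (1), we get the exact order of the complexity.

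**Corollary 4.1** *Fix $\beta\ge10$, and let $m\ge m_0$ and $\epsilon\le1/m$. Then*
$$N_\beta(X\times X,\epsilon)=\Theta\big(\sqrt m\,\ln(1/\epsilon)\big)$$
*for $X=\Delta_m$ if $\epsilon\ge e^{-\sqrt{m+1}}$, and for $X=\Pi_{m,d}$ if $d\ge2+m^{-1/2}\ln(1/\epsilon)$. The constants depend only on $\beta$.*

In particular, an improvement of the factor $\sqrt m$ in the bound for the inscribed ellipsoid ([12], Theorem 7.1) cannot follow from 84-regularity and the value of the barrier parameter alone.

## 5 Functions with a small regularity constant

The method of [12] uses regularity only through a weaker property, compatibility with the barrier. The constant in that property can be made as small as we wish by rescaling the barrier. The constant of regularity admits no such rescaling, and it affects the exponent of $\vartheta$.

**Theorem 5.1**

(i) *Let $0\le\beta\le1$, $0<\epsilon<1$, and let $X,Y$ be bounded domains with $\vartheta$-self-concordant barriers. Then*
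$$N_\beta(X\times Y,\epsilon)\le O(1)\,\vartheta^{C\beta}\ln(2\vartheta/\epsilon),$$
*$C$ being an absolute constant.*

(ii) *If $0<\beta\le1/2$ and $\epsilon\le1/m$, then $N_\beta(\Delta_m\times\Delta_m,\epsilon)\ge\lfloor m^{\beta/6}/20\rfloor$.*

The method behind (i) traces the path $z(t)$ with very long steps. Its inner routine is related to trust-region Newton methods for convex functions with stable Hessians [3, 8] and to contracting-point methods [7]. The Hessian of a regular function need not be stable, as $x_1^2/x_2$ shows, and we use the estimates of Proposition 5.1 instead.

On $X$ consider Thompson's metric
$$\mathrm{dist}(x,x')=\sup_a|\ln a(x')-\ln a(x)|,$$
the supremum being over positive forms. Do the same on $Y$, and take the maximum of the two metrics on $Z=X\times Y$. A closed ball $\Omega$ of radius $D$ in $Z$ is a product $\Omega_X\times\Omega_Y$ of compact convex sets. Put
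$$L=e^{8\beta D},\qquad\Lambda=4L^5 .$$

For a $\beta$-regular function $g$, a point $z$ and $h=(u,v)$, write
$$\|u\|_z^2=u^Tg''_{xx}(z)u,\qquad\|v\|_z^2=-v^Tg''_{yy}(z)v,\qquad\|h\|_z^2=\|u\|_z^2+\|v\|_z^2,$$
$$r_z(h)=g(z+h)-g(z)-h^Tg'(z)-u^Tg''_{xy}(z)v .$$

**Proposition 5.1** *If $z,z+h\in\Omega$, then*

(i) *$L^{-1}\|h\|_z^2\le\|h\|^2_{z+th}\le L\|h\|_z^2$ for $0\le t\le1$;*

(ii) *$|r_z(h)|\le\frac L2\|h\|_z^2$;*

(iii) *$\Lambda^{-1}\|u\|_z^2-\Lambda\|v\|_z^2\le r_z(h)\le\Lambda\|u\|_z^2-\Lambda^{-1}\|v\|_z^2$.*

**Proposition 5.2** *Let $f$ be $\beta$-regular, let $z(t)\in\Omega$, and put $E(x,y)=f_t(x,y(t))-f_t(x(t),y)$. Given $z_0\in\Omega$ and a number $E_0\ge E(z_0)$, one can find $z_1\in\Omega$ with $E(z_1)\le E_0/2$ using $O(1)L^{O(1)}$ evaluations of $f,f',f''$.*

We have not tried to optimize the constants. Our results leave open the least $\beta$ at which the exponent $1/2$ is reached, the correct dependence on large $\beta$, and whether pure minimization reaches the exponent $1/2$ at any fixed $\beta$.

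## 6 Appendices: Proofs

### 6.1 Proof of Proposition 3.1

**(i):** Fix $z=(x,y)$ and $h=(u,v)$, and let $\pi=\pi^Z_z(h)$. Primes on functions of $x$ or $y$ denote derivatives along $u$ or $v$.

$1^0$. We claim that each function $\phi\in\{1,\sqrt{a_K},P_k,Q_k\}$ satisfies
$$|\phi'|\le\pi\phi,\qquad0\le-\phi''\le2\pi^2\phi,\qquad|\phi'''|\le-4\pi\phi''.\tag{5}$$
This is immediate for the first two. For the others, write $\phi=b\,g(r)$ with $r=Ma/b$ and $g\in\{g_0,g_1\}$. Put $\dot a=a'/a$, $\dot b=b'/b$ and $\sigma=\dot a-\dot b$, so that $|\dot a|,|\dot b|\le\pi$. Differentiation gives
$$\phi'=b\,(g\dot b+rg_r\sigma),\qquad\phi''=b\,r^2g_{rr}\sigma^2,\qquad\phi'''=\phi''\Big[\frac{rg_{rrr}}{g_{rr}}\sigma-3\dot b\Big].$$

The first bound in (5) holds because $0\le rg_r\le g$. The second holds because
$$\frac{r^2|g_{rr}|}{g}\le\frac{r^2|g_0''|}{g_0}=\frac{2r}{(1+r)^2}\le\frac12 .$$
For $g=g_0$ the bracket equals $-3(r\dot a+\dot b)/(1+r)$, which is at most $3\pi$ in modulus. For $g=g_1$ it contains the extra term $\sigma r\chi'(r)/\chi(r)$, of modulus at most $\pi$. This proves (5).

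$2^0$. Unfolding (3), we get $f(x,y)=\min_w\mathcal L(x,w,y)$ over $w\in\mathbf R^{K+1}$, where
$$\mathcal L=(1-w_0)^2+\frac12\sum_{k<K}\big[A_k(w_k-w_{k+1})^2+B_k(w_k+w_{k+1})^2\big]+R_Kw_K^2 .$$
Every term is a positive multiple of a function $T=\phi(y)\ell(w)^2/\psi(x)$, with $\ell$ affine and $\phi,\psi$ satisfying (5).

Normalize $\phi=\psi=1$ at the point in question. Put $\phi_1=\phi'$, $\phi_2=-\phi''$, $\phi_3=\phi'''$, and similarly for $\psi$. Take a direction $\tilde h=(u,\dot w,v)$ with $\dot w$ arbitrary, let $\ell'$ be the derivative of $\ell$ along $\dot w$, and put $\delta=\ell'-\psi_1\ell$. The first three derivatives of $\ell^2/\psi$ are
$$2\ell\delta+\ell^2\psi_1,\qquad2\delta^2+\ell^2\psi_2,\qquad-6\psi_1\delta^2+6\psi_2\ell\delta-\psi_3\ell^2 .$$
So $T$ is convex in $(x,w)$ and concave in $y$, and
$$\tilde h^T\mathrm S_T\tilde h=U^2+V^2,\qquad U=\sqrt2\,|\delta|,\quad V=|\ell|\sqrt{\phi_2+\psi_2},$$
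$$T'''=6(\phi_1-\psi_1)\delta^2+6(\psi_2-\phi_2)\ell\delta+\ell^2(\phi_3-\psi_3+3\phi_1\psi_2-3\psi_1\phi_2).$$
By (5), $|\psi_2-\phi_2|\le\max\{\phi_2,\psi_2\}\le\sqrt2\,\pi\sqrt{\phi_2+\psi_2}$. Therefore
$$|T'''|\le\pi(6U^2+6UV+7V^2)\le10\pi(U^2+V^2).$$
Summing over the terms,
$$|D^3\mathcal L[\tilde h,\tilde h,\tilde h]|\le10\pi\,\tilde h^T\mathrm S_{\mathcal L}\tilde h\qquad\text{for every }\dot w.\tag{6}$$

$3^0$. We eliminate $w$ by the computation used in [12] for Propositions 4.3 and 4.4. The matrix $W=\mathcal L''_{ww}$ is positive definite. Hence the minimizer $w(x,y)$ is smooth, and $f$ is smooth and convex-concave. The derivative of the minimizer along $h$ is $\dot w=\dot w_1+\dot w_2$, where
$$\dot w_1=-W^{-1}\mathcal L''_{wx}u,\qquad\dot w_2=-W^{-1}\mathcal L''_{wy}v .$$

With this $\dot w$, the vector $\tilde h$ is $D^2\mathcal L$-orthogonal to all $w$-directions. Consequently $D^2f[h,h]=D^2\mathcal L[\tilde h,\tilde h]$. Differentiating once more and using the same orthogonality, we get $D^3f[h,h,h]=D^3\mathcal L[\tilde h,\tilde h,\tilde h]$.

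Finally, both $h^T\mathrm S_fh$ and $\tilde h^T\mathrm S_{\mathcal L}\tilde h$ equal
$$u^T\mathcal L''_{xx}u-\dot w_1^TW\dot w_1+\dot w_2^TW\dot w_2-v^T\mathcal L''_{yy}v .$$
Thus (6) says that $f$ is 10-regular.

**(ii):** Near $x$ and near $y$ we have $P_k=Q_k$. So $A_k=B_k$ near $z$, and (3) gives $R_k=A_k$ there, whatever $R_{k+1}$ is.

**(iii):** On the diagonal $A_kB_k=1$ and $R_K=1$. By (3), all $R_k$ equal 1 there, so $f(x,x)=1/2$. By C.2, $f(\cdot,y)$ extends continuously to $\bar x$. Hence
$$\mu(f,(x,y))\ge\tfrac12-f(\bar x,y).\tag{7}$$

Evaluate $A_k,B_k,R_k$ at $(\bar x,y)$, and $a_k,b_k$ at $y$. The tangent inequalities for $g_1,g_0$ at $M$ give
$$A_k\le\lambda[\kappa_1a_k+(1-\kappa_1)b_k],\qquad B_k\le\lambda^{-1}[\kappa_0a_k+(1-\kappa_0)b_k].$$
Substitute $w=\rho$ in (3). Since $\lambda(1-\rho)^2=\lambda^{-1}(1+\rho)^2=1-\rho^2$, we obtain
$$R_k\le(1-\rho^2)[\kappa a_k+(1-\kappa)b_k]+\rho^2R_{k+1}=b_k-\rho^2(b_{k+1}-R_{k+1}).$$
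The equality uses $a_k-b_k=\frac\tau{1-\tau}(b_k-b_{k+1})$, which is C.1, and $\frac\tau{1-\tau}=\frac{\rho^2}{(1-\rho^2)\kappa}$.

Iterating and using C.3, we get $R_0\le1-\rho^{2K}(b_K-\sqrt{a_K})$. It remains to combine this with (7) and the tangent inequality $\frac{R_0}{1+R_0}\le\frac12+\frac{R_0-1}4$. ∎

### 6.2 Proof of Proposition 3.2

Let $\eta=0$ for $\Delta_m$ and $\eta=1/(2M)$ for $\Pi_{m,d}$. Put
$$\delta_k=(1-\tau)\tau^k\ \ (k<K),\qquad\delta_K=\tau^K/2,\qquad\omega=(1-\eta)(1-\delta_K).$$

$1^0$. In $2^0$ and $3^0$ we build nonnegative affine functions $s_i^k$ on $X$, for $0\le k\le K+1$, and positive forms $a_k$. We start from $s_i^0=\omega\zeta_i$. Step $k$ uses only $i_0,\dots,i_k$, changes only the function with index $i=i_k$, and ensures that
$$s_i^k+\eta\delta_k=\delta_ka_k+s_i^{k+1},\qquad a_k\le2s_i^k/\delta_k+2\eta^2.\tag{8}$$
The sums $\sum_is_i^k$, $k\le K$, will be positive on $X$. There will also be a point $\bar x$ at which all $a_k=1$ and all $s_i^{K+1}=0$, and which satisfies all constraints of $\operatorname{cl}X$ except possibly $\sum_i\zeta_i\le1$.

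Granting this, define
$$b_k=\eta+\tau^{-k}\Big(\sum_is_i^k+(1-\eta)\delta_K\Big).$$
The equality in (8) gives C.1. For $k=K$ it gives $\sum_is_i^K(\bar x)=(1-\eta)\delta_K$. Thus $b_K(\bar x)=1$, and by C.1 all $b_k(\bar x)=1$. Since $b_0=1-\omega+\omega\sum_i\zeta_i$, we obtain C.3 and $\bar x\in\operatorname{cl}X$. So we have a chain, and (i) is clear.

Let $k<K$ and $Ma_k(x)\ge b_k(x)$. By (8) and $2M\eta^2=\eta$,
$$s^k_{i_k}(x)\ge\frac{1-\tau}{2M}\sum_is_i^k(x).$$
By (2), at most $2M/(1-\tau)\le300M^2\le m/8$ indices satisfy this inequality. This is (ii).

Let $a,a'$ be the values of $a_K(y)$ for two different choices of $i_K$. The equality in (8) gives $a_K\le s^K_{i_K}/\delta_K+\eta$, whence $2b_K(y)\ge a+a'+1-\eta$. As $a-\sqrt a\ge-1/4$, it follows that
$$(b_K(y)-\sqrt a)+(b_K(y)-\sqrt{a'})\ge\tfrac12-\eta\ge\tfrac14 .$$
This is (iii).

$2^0$. *The simplex.* Here $i_0,\dots,i_K$ are distinct. Put $a_k=\omega\zeta_{i_k}/\delta_k$ and $s^{k+1}_{i_k}=0$. The point $\bar x$ has $\zeta_{i_k}=\delta_k/\omega$ for $k\le K$, and all other coordinates zero.

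$3^0$. *The conic quadratic set.* Here an index may be used repeatedly. For $c\in\mathbf R^d$, the function
$$\ell_{i,c}=\zeta_i-\|\xi_i\|_2^2+\|\xi_i-c\|_2^2$$
is a positive form. We maintain $s_i^k=\omega_i\ell_{i,c_i}$, starting with $\omega_i=\omega$ and $c_i=0$.

At step $k$, let $i=i_k$ and $c=c_i$, and define $r>0$ by $r^2=\delta_k/((1-\eta)\omega_i)$. Choose a point $c'$ with $\|c'-c\|_2=(1-\eta)r$, as specified below, and define $p$ by $c=(1-\eta)p+\eta c'$. Then $\|c'-p\|_2=r$ and $\|c-p\|_2=\eta r$. Set
$$a_k=\ell_{i,p}/r^2,\qquad\omega_i\leftarrow\eta\omega_i,\qquad c_i\leftarrow c'.$$
Relations (8) follow from
$$(1-\eta)\ell_{i,p}+\eta\ell_{i,c'}=\ell_{i,c}+\eta(1-\eta)r^2,\qquad\ell_{i,p}\le2\ell_{i,c}+2\eta^2r^2 .$$

Let $\bar x$ have components $\xi_i=c_i$, $\zeta_i=\|c_i\|_2^2$, with the final values of $c_i$. Then all $s_i^{K+1}(\bar x)=0$. To ensure $a_k(\bar x)=1$, we must keep $c_i$ on every sphere $\{\xi\mid\|\xi-p\|_2=r\}$ created for the index $i$.

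Let $\mathcal S_i$ be the intersection of these spheres. We show that the choices can be made so that, after the $j$-th use of $i$, the set $\mathcal S_i$ contains $c_i$ and is a sphere in an affine subspace of dimension $d-j+1$, with radius at least half the latest $r$. There are at most $1+2K/m\le d-1$ uses, so this dimension stays at least 2.

At the first use any $c'$ will do. At a later use, let $r_-$ be the previous value of $r$ for this index. By admissibility and (2),
$$\frac{r^2}{r_-^2}\le\frac{\tau^{m/2}}{\eta(1-\tau)}\le300M^2e^{-m/(300M)}\le\frac14 .$$
So $r$ does not exceed the radius $R$ of $\mathcal S_i$. We can therefore choose $c'\in\mathcal S_i$ at the required distance from $c$, by a fixed rule.

Let $O$ be the center of $\mathcal S_i$. The angle at $c'$ in the triangle $Oc'p$ has cosine $(1-\eta)r/(2R)\in(0,1/2]$, and $\|p-O\|_2\le(1+\eta)R$. The new intersection is a sphere in a subspace of dimension one less. Its radius is the distance from $c'$ to the line $Op$, which is at least
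$$\frac{Rr\sqrt3/2}{(1+\eta)R}\ge\frac r2 .\qquad∎$$

### 6.3 Proof of Proposition 5.1

**(i):** Let $\pi(t)=\pi^Z_{z+th}(h)$ and $J=e^{2D}-1$. The values of a positive form at the two ends of the segment differ by a factor of at most $1+J$. Hence
$$\pi(t)\le\frac J{1+tJ}+\frac J{1+(1-t)J},\qquad\int_0^1\pi(t)\,dt\le4D .$$
Let $s(t)=\|h\|^2_{z+th}$, and let $T[\cdot]$ be the cubic form $D^3g(z+th)$. Expanding in $u$ and $v$ shows that
$$s'(t)=\tfrac43\big(T[(u,0)]-T[(0,v)]\big)-\tfrac13T[(u,-v)] .$$
Regularity gives $|s'|\le2\beta\pi s$, and (i) follows.

**(ii):** Let $\varphi(t)=g(z+th)$. Since $|\varphi'''|\le\beta\pi s$ and $s(t)\le s(0)\exp(2\beta\int_0^t\pi)$, we have $|\varphi''(t)-\varphi''(0)|\le\frac12(L-1)s(0)$. Therefore $|\varphi''(t)-2u^Tg''_{xy}(z)v|\le Ls(0)$, and it remains to integrate twice.

**(iii):** By symmetry, it suffices to prove the upper bound. Let $U=\|u\|_z^2$ and $V=\|v\|_z^2$. Applying (i) to the segments from $(x,y)$ to $(x,y+v)$ and from there to $(x+u,y)$, we get
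$$\|u\|^2_{(x+u,y)}+\|v\|^2_{(x+u,y)}\ge V/L^2 .$$
Also $\|u\|^2_{(x+u,y)}\le LU$. One more application of (i) shows that $\psi(t)=r_z((u,tv))$ satisfies $-\psi''\ge V/L^3-U$ on $[0,1]$.

Since $\psi(0)\ge0$, for $0<t<1$ we obtain, using (ii),
$$\psi(1)\le\frac{\psi(t)}t-\frac{1-t}2\Big(\frac V{L^3}-U\Big)\le\frac L2\Big(\frac Ut+tV\Big)-\frac{1-t}2\Big(\frac V{L^3}-U\Big).$$
With $t=1/(4L^4)$ this gives $\psi(1)\le3L^5U-V/(4L^3)$. ∎

### 6.4 Proof of Proposition 5.2

Let $\Phi=f_t$, $z^*=z(t)$ and $\Phi^*=\Phi(z^*)$. We use Proposition 5.1 for $g=\gamma tf$. One call at $z$ determines the convex-concave model $\Phi_z(z')=\Phi(z')-r_z(z'-z)$, which is a bi-affine function plus the barrier terms.

$1^0$. *Localization.* Since $\Phi'(z^*)=0$, Proposition 5.1.(i) gives
$$E_0\ge\frac1{2L}\|z_0-z^*\|^2_{z^*}\ge\frac1{2L^2}\|z_0-z^*\|^2_{z_0}.$$
So $z^*\in X'\times Y'$, where $X'=\{x\in\Omega_X\mid\|x-x_0\|_{z_0}^2\le2L^2E_0\}$ and $Y'$ is defined similarly. By Proposition 5.1.(ii),
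$$|\Phi-\Phi_{z_0}|\le2L^3E_0\quad\text{on }X'\times Y'.\tag{9}$$

Let $x,x'\in X'$ and $y\in Y'$. The second difference $g(x,y)+g(x',y)-2g(\frac{x+x'}2,y)$ is at least $\|x'-x\|^2_{(x,y)}/(4L)$. It equals the same second difference of $\Phi-\Phi_{z_0}$, so by (9) it is at most $8L^3E_0$. Thus
$$\|x'-x\|^2_{(x,y)}\le V\equiv32L^4E_0.\tag{10}$$

Put $\bar\Phi(x)=\max_{Y'}\Phi(x,\cdot)$; its minimum over $X'$ is $\Phi^*$. Let $s=(512\Lambda^5L^4)^{-1}$ and $\varepsilon=\Lambda s^2V$.

$2^0$. *The inner loop.* Fix $x\in X'$, and put
$$U=x+s(X'-x),\qquad\psi(y)=\min_U\Phi(\cdot,y),\qquad\psi^*=\max_{Y'}\psi=\min_U\bar\Phi .$$
Given $y\in Y'$, call the oracle at $z=(x,y)$. By (10) and Proposition 5.1.(iii), for $(x',y')\in U\times Y'$,
$$\Phi_z(x',y')-\Lambda\|y'-y\|_z^2\le\Phi(x',y')\le\Phi_z(x',y')-\Lambda^{-1}\|y'-y\|_z^2+\varepsilon.\tag{11}$$
Let $(\tilde x,\tilde y)$ be a saddle point of the right-hand side on $U\times Y'$, and set $y^+=y+\Lambda^{-2}(\tilde y-y)$.

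The function $\phi(y')=\min_U\Phi_z(\cdot,y')$ is concave. The right inequality in (11) gives
$$\phi(y)\ge\psi(y)-\varepsilon,\qquad\phi(\tilde y)-\Lambda^{-1}\|\tilde y-y\|_z^2\ge\bar\Phi(\tilde x)-\varepsilon .$$
The left inequality gives
$$\psi(y^+)\ge(1-\Lambda^{-2})\phi(y)+\Lambda^{-2}\big[\phi(\tilde y)-\Lambda^{-1}\|\tilde y-y\|_z^2\big].$$
Combining these, we get
$$[\psi^*-\psi(y^+)]+\Lambda^{-2}[\bar\Phi(\tilde x)-\psi^*]\le(1-\Lambda^{-2})[\psi^*-\psi(y)]+\varepsilon,\tag{12}$$
where all three brackets are nonnegative.

Start from a maximizer of $\min_U\Phi_{z_0}$ over $Y'$, for which $\psi^*-\psi\le V$ by (9). After $\lceil2\Lambda^2\ln(1/s)\rceil$ updates $y\mapsto y^+$, we have $\psi^*-\psi(y)\le s^2V+\Lambda^2\varepsilon\le2\Lambda^2\varepsilon$. By (12), the next call yields $\tilde x\in U$ with $\bar\Phi(\tilde x)\le\psi^*+3\Lambda^4\varepsilon$.

$3^0$. *The outer loop.* By convexity, $\psi^*\le(1-s)\bar\Phi(x)+s\Phi^*$. Hence
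$$\bar\Phi(\tilde x)-\Phi^*\le(1-s)[\bar\Phi(x)-\Phi^*]+3\Lambda^5s^2V .$$
Start from a minimizer of $\max_{Y'}\Phi_{z_0}$ over $X'$, for which $\bar\Phi-\Phi^*\le V$. After $\lceil s^{-1}\ln(1/s)\rceil$ updates $x\mapsto\tilde x$, we reach $x_1$ with
$$\Phi(x_1,y(t))-\Phi^*\le\bar\Phi(x_1)-\Phi^*\le4\Lambda^5sV=E_0/4 .$$
Exchanging the roles of the players, we find $y_1$ with $\Phi^*-\Phi(x(t),y_1)\le E_0/4$. The total number of calls is $O(1)\Lambda^2s^{-1}\ln^2(1/s)\le O(1)L^{O(1)}$. ∎

### 6.5 Proof of Theorem 5.1

**(i):** The function $H=F+G$ is a $2\vartheta$-self-concordant barrier for $\operatorname{cl}Z$. We use three standard facts ([13], Chapter 4). If $z,z+h\in Z$ and $r=(h^TH''(z)h)^{1/2}$, then
$$\pi^Z_z(h)\le r,\qquad h^TH'(z)\le2\vartheta,\qquad h^T[H'(z+h)-H'(z)]\ge\frac{r^2}{1+r}\ge r-1 .$$

Let $(t,z)$ be centered, and put
$$t^+=2\vartheta t,\qquad h=z(t^+)-z(t),\qquad p=h^TH'(z(t)),\qquad p^+=h^TH'(z(t^+)).$$
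The operator $(f'_x,-f'_y)$ is monotone and equals $-H'(z(t))/t$ at $z(t)$. Hence $p^+\le2\vartheta p$. Since $p\le p^+$, this forces $p\ge0$, and so $p^+-p\le4\vartheta^2$.

It follows that $\pi^Z(h)\le4\vartheta^2+1$ at both ends of the segment, whence $\mathrm{dist}(z(t),z(t^+))\le\ln(4\vartheta^2+2)$. By Proposition 2.1.(ii), the ball $\Omega$ of radius $D=1+\ln(4\vartheta^2+2)$ about $z$ contains $z(t^+)$. For this ball $L\le(2\vartheta)^{O(1)\beta}$.

For the parameter $t^+$ we have $E(z)\le\mu(f_{t^+},z)\le6\gamma\vartheta^2$. So $O(1)\ln(2\vartheta)$ applications of Proposition 5.2 make $E\le c_0$. One Newton step then gives a centered pair with parameter $t^+$.

Starting from $t=0.05\gamma^{-1/2}$, we reach $t\ge4\vartheta/\epsilon$ after $O(1)\ln(2\vartheta/\epsilon)/\ln(2\vartheta)$ such stages. Proposition 2.1.(ii) completes the proof.

**(ii):** Let $K=\lfloor m^{\beta/6}/20\rfloor$; we may assume $K\ge1$. Put $\sigma=m^{-1/2}$. Choose a smooth function $\varphi$ with $\varphi(w)=w^2$ on $[0,\sigma]$ and
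$$0<\varphi''(w)\le2\min\{1,(2\sigma/w)^\beta\},\qquad w|\varphi'''(w)|\le\beta\varphi''(w).$$
For this it suffices to round off the corner of $\ln(\varphi''/2)=-\beta\max\{0,\ln(w/1.5\sigma)\}$, viewed as a function of $\ln w$. Since $\beta\le1/2$, integration gives $\varphi(w)\le w^2\min\{1,3(2\sigma/w)^\beta\}$.

Choose distinct indices $i_1,\dots,i_K$ uniformly at random. For $\zeta\in\Delta_m$ put $w_0=1/(2K)$, $w_k=\zeta_{i_k}$, and
$$g(\zeta)=\sum_{k<K}\big[(w_k-w_{k+1})^2+\varphi(w_k+w_{k+1})\big]+\tfrac12\varphi(2w_K)+4\sum_{i\notin\{i_1,\dots,i_K\}}\zeta_i^2 .$$
Each term is a convex quadratic or a multiple of $\varphi$ of a positive form, and $0\le g\le5$. So $f(\zeta,y)=g(\zeta)/5$ belongs to $\mathcal F_\beta(\Delta_m\times\Delta_m)$.

We have $2\sigma K\le m^{-1/3}$. Letting all $w_k$ tend to $w_0$ and the other coordinates to zero, we get
$$\inf g\le2K\varphi(1/K)\le6m^{-\beta/3}/K\le1/(32K^3).$$
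On the other hand, if $w_K<\sigma/2$, then $g\ge(w_0-w_K)^2/K\ge1/(16K^3)$. At such a point $\mu\ge1/(160K^3)>1/m$.

Consider a deterministic method with $K-1$ calls, and regard its output as its $K$-th point. Call the $n$-th point *blind* if $w_k<\sigma/2$ there for all $k\ge n$. Near a blind $n$-th point,
$$g=\sum_{k<n}\big[(w_k-w_{k+1})^2+\varphi(w_k+w_{k+1})\big]+2w_n^2+4\sum_{i\notin\{i_1,\dots,i_n\}}\zeta_i^2 ,$$
which depends only on $i_1,\dots,i_n$. So, as long as the earlier points are blind, the $n$-th point is a fixed function of $i_1,\dots,i_{n-1}$.

At most $2\sqrt m$ coordinates of a point of $\Delta_m$ are $\ge\sigma/2$. Hence the $n$-th point is the first non-blind one with probability at most $2K\sqrt m/(m-K)\le4K/\sqrt m$. A blind output is not an $\epsilon$-saddle point, so the method succeeds with probability at most $4K^2/\sqrt m\le0.01$. Averaging over the random choices of a randomized method, we conclude that at least $K$ calls are needed. ∎
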